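# From Order Independence to Bayes' Rule in Filtered Belief Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno [*Credible information, allowable information and belief revision*, TARK 2019] introduced filtered belief revision, in which a report is accepted, merely allowed as a possibility, or rejected. We ask what determines this classification and how it evolves. Suppose that an agent hears reports from finitely many sources, that each revision is filtered and obeys two standard regularity conditions on credibility, and that at least three mutually exclusive hypotheses are not permanently excluded. We prove that if her beliefs do not depend on the order of the reports then, up to the breaking of ties, she behaves as a Bayesian who believes what is true in the most probable states. (In an infinite language, real-valued ranks replace log-probabilities.) Each source has a fixed numerical weight, the weights are unique up to scale, and a report can be allowable only if its weight exactly balances her disbelief in it. No numbers, plausibility orders or additivity postulates are assumed. An Archimedean postulate turns the result into an exact characterization. If regularity is replaced by two richness conditions, revision is still additive, with topic-dependent weights in an ordered group.

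## 1 Introduction

In [3] Bonanno extended the AGM theory of belief revision [1] to an agent who does not trust everything she is told. *Credible* information is incorporated by AGM revision, *rejected* information is ignored, and *allowable* information makes the agent stop believing its negation. The resulting operation, filtered belief revision, was proposed independently by Garapa [9] and generalizes credibility-limited revision [12]. Later work [4, 10] describes the three classes by a plausibility order and two thresholds, with the allowable formulas lying between the thresholds.

These theories concern a single revision, and they take the classification, or the thresholds, as given. Yet credibility changes as reports accumulate. A juror may dismiss an alibi offered by one witness, take it seriously when a second witness confirms it, and accept it after a third. What laws govern such changes?

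In this paper we add one requirement: the juror's final beliefs should not depend on the order in which the witnesses are called. When the facts under investigation do not change, there is a strong case against favoring recent reports [8, 19, 21]. An AGM agent cannot meet the requirement, since after hearing both $\phi$ and $\neg\phi$ she believes whichever came last. An agent who filters her information can meet it. For example, she can attach a reliability to each witness, apply Bayes' rule, and believe whatever is true in the most probable states.

Our main result is that there is essentially no other way. Assume that there are finitely many sources, that credibility satisfies the two regularity conditions of [10], and that three mutually exclusive hypotheses can each come to be entertained. Then order independence implies the existence of real-valued degrees of disbelief, and of a weight for each source, which combine by the logarithmic form of Bayes' rule and determine the agent's beliefs up to ties. Under these assumptions the supplementary AGM postulates need not be imposed, because they follow. Moreover, the band of allowable information collapses to at most one level of plausibility.

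It is well known that adding weights of evidence is commutative. The rule that we derive is Shenoy's version [20] of Spohn's conditionalization [22]; see [5] for ranking models of unreliable observations. The closest work on order independence is that of Schwind and Konieczny [19], who construct commutative improvement operators from merging operators. Singleton and Booth [21] postulate order independence for several sources and characterize a class of operators that disregard repeated reports. To our knowledge, the converse proved here is new.

Other derivations of additive evidence start from different assumptions. Wagner [23] relates commutativity to Bayes factors, with probabilities given from the outset. Hild and Spohn [13] measure ranks by means of a system of laws of iterated contraction. Gilboa and Schmeidler [11] assume a likelihood order after every body of evidence, together with a combination axiom. Our primitives are belief sets alone. Mathematically, the main result is a discrete relative of Roberts' theorem in mechanism design [18], and the last stage of its proof adapts the difference-set argument of [17].

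Section 2 states the results in syntactic form. Proposition 1 is the representation theorem, Proposition 2 lists qualitative consequences, Proposition 3 is an exact characterization, and Proposition 4 dispenses with regularity. Section 3 gives the semantic and probabilistic form of the main result and shows the role of the assumptions. The proofs are in the Appendix.

## 2 The syntactic analysis

Let $\Phi$ be the set of propositional formulas over a finite or countably infinite set of atoms, and let $[\Gamma]$ be the deductive closure of $\Gamma\subseteq\Phi$. A *belief set* is a consistent and deductively closed set.

A *basic AGM function* based on a belief set $K$ is a map $B^*:\Phi\to2^\Phi$ such that $B^*(\phi)$ is deductively closed, contains $\phi$, is consistent if $\phi$ is, depends on $\phi$ only up to logical equivalence, and equals $[K\cup\{\phi\}]$ if $\neg\phi\notin K$. It is *supplemented* if, in addition, $B^*(\phi\wedge\psi)=[B^*(\phi)\cup\{\psi\}]$ whenever $\neg\psi\notin B^*(\phi)$.

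A *credibility partition* divides $\Phi$ into sets $\Phi_C,\Phi_A,\Phi_R$ of credible, allowable and rejected formulas. Each set is closed under logical equivalence, tautologies are credible, and contradictions are rejected.

**Definition 1.** A function $B^\circ:\Phi\to2^\Phi$ is a *filtered revision* of $K$ if, for some credibility partition and some basic AGM function $B^*$ based on $K$,

$$
B^\circ(\phi)=\begin{cases}B^*(\phi)&\text{if }\phi\in\Phi_C,\\ K\cap B^*(\phi)&\text{if }\phi\in\Phi_A,\\ K&\text{if }\phi\in\Phi_R.\end{cases}\tag{1}
$$

It is *regular* if the partition and $B^*$ can be chosen so that

- (R1) if $\phi\in\Phi_C$ and $\neg\psi\notin B^*(\phi)$, then $\psi\in\Phi_C$;
- (R2) if $\phi\notin\Phi_R$ and $\neg\psi\notin B^*(\phi)$, then $\psi\notin\Phi_R$.

Equation (1) is Bonanno's characterization of filtered revision. Regularity says that if revising by $\phi$ would leave $\psi$ open, then a direct report of $\psi$ is treated at least as favorably as a report of $\phi$. These are the conditions $(C_H-\star)$ and $(C_H\cup C_L-\star)$ of [10], and they hold in the two-threshold model.

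Taking $\phi=\top$ in (R1) shows that every formula consistent with $K$ is credible. Hence, in the regular case, $\phi$ is credible exactly when $\phi\in B^\circ(\phi)$ and rejected exactly when $\neg\phi\in B^\circ(\phi)$.

Fix a finite non-empty set $S$ of *sources*. A *report* is a pair $(s,\phi)\in S\times\Phi$. A *history* is a finite, possibly empty, sequence of reports, in which repetitions are permitted. Concatenation is written $hg$.

**Definition 2.** A *belief process* assigns a belief set $K(h)$ to every history $h$. A formula $\phi$ is *live* if $\neg\phi\notin K(h)$ for some $h$. The process is

1. *filtered* if, for all $h$ and $s$, the map $\phi\mapsto K(h(s,\phi))$ is a filtered revision of $K(h)$;
2. *regular* if all these maps are regular filtered revisions;
3. *order independent* if $K(h)=K(h')$ whenever $h'$ is a permutation of $h$;
4. *non-degenerate* if there are three pairwise inconsistent live formulas.

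The partition and the AGM function may vary arbitrarily with the history and the source. A rejected report leaves current beliefs unchanged, but it may affect the reaction to later reports.

**Definition 3.** Let $G$ be a totally ordered abelian group. A *ranking function* is a map $\kappa:\Phi\to G\cup\{\infty\}$ that respects logical equivalence and satisfies $\kappa(\top)=0$, $\kappa(\bot)=\infty$ and $\kappa(\phi\vee\psi)=\min\{\kappa(\phi),\kappa(\psi)\}$. Its *shift* by $\phi$ with weight $w\in G$, $w\ge0$, is the ranking function

$$
\kappa'(\psi)=\min\{\kappa(\psi\wedge\phi),\ \kappa(\psi\wedge\neg\phi)+w\}-\min\{\kappa(\phi),\ \kappa(\neg\phi)+w\}.\tag{2}
$$

Given weights $\lambda(s)\ge0$, let $\kappa_h$ be obtained from $\kappa$ by shifting, for each report $(s,\phi)$ in $h$, by $\phi$ with weight $\lambda(s)$.

Ranks are degrees of disbelief. A shift adds $w$ to the rank of every possibility that contradicts the report, and then renormalizes.

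**Proposition 1.** *Let $K$ be a regular, order independent and non-degenerate belief process. Then there are a real-valued ranking function $\kappa$, finite exactly on the live formulas, and weights $\lambda:S\to[0,\infty)$, not all zero, such that for all $h$ and $\phi$*

$$
\kappa_h(\phi)>0\quad\Longrightarrow\quad\neg\phi\in K(h).\tag{3}
$$

*For any such $\kappa$ and $\lambda$, after history $h$ the report $(s,\phi)$ is*

1. *credible if $\kappa_h(\phi)<\lambda(s)$,*
2. *rejected if $\kappa_h(\phi)>\lambda(s)$,*
3. *allowable only if $\kappa_h(\phi)=\lambda(s)$.*

*The weights are unique up to a common positive factor. Given the weights, $\kappa$ is unique if two of them have an irrational ratio.*

By (3), the agent entertains only possibilities of minimal posterior rank, so her only freedom lies in breaking ties. The weight of a source depends neither on what it says nor on what has been said before. A source of weight zero can only break ties.

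**Proposition 2.** *Under the hypotheses of Proposition 1 the following hold.*

1. *After any history, any live formula comes to be believed if a source of positive weight repeats it often enough. If $\neg\phi$ is live, there is a history after which $\phi$ is rejected whoever reports it.*
2. *For every $h$ there is a supplemented AGM function $B_h^*$ based on $K(h)$ that satisfies (1) for all sources simultaneously.*
3. *If $\phi$ and $\psi$ are both allowable from one source after $h$, then they are equally plausible: neither $\neg\phi$ nor $\neg\psi$ belongs to $B^*_h(\phi\vee\psi)$.*
4. *As $h$ varies, there are infinitely many distinct functions $g\mapsto K(hg)$.*

By part 3, a two-threshold operator whose allowable band spans two plausibility levels cannot occur in such a process. By part 4, in a finite language the agent's state cannot consist only of a plausibility order and a pair of ordinal thresholds for each source.

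One further postulate controls the ties. Order the possible *attitudes* to $\phi$ from low to high: belief in $\neg\phi$, suspension of judgment, belief in $\phi$. A *debate on* $\phi$ is a history in which every formula is equivalent to $\phi$ or to $\neg\phi$.

**Definition 4.** A debate $g$ on $\phi$ *supports* $\phi$ if either of the following holds:

- for some $h$, the attitude to $\phi$ is higher after $hg$ than after $h$;
- $\phi$ is live and $g$ is a single report of $\phi$.

The process is *Archimedean* if, whenever $g$ supports $\phi$, for every $h$ there is a $k$ with $\phi\in K(hg^k)$.

This extends the iterated success postulate of improvement operators [14] from single reports to debates.

**Proposition 3.** *For a non-degenerate belief process $K$ the following are equivalent.*

*(A) $K$ is regular, order independent and Archimedean.*

*(B) There are a ranking function $\kappa$ with values in the lexicographically ordered group $\mathbb R^2$, and weights $(\lambda(s),0)$ with $\lambda(s)>0$, such that for every $h$*

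$$
K(h)=\{\phi:\kappa_h(\neg\phi)>0\}.\tag{4}
$$

The first coordinate is the rank of Proposition 1. The second is a tie-breaking order that never changes.

Regularity excludes a source that is trusted more on some topics than on others. The last result of this section shows that additivity survives without regularity, provided the agent can always be led to accept a formula, and can also be led merely to allow it.

**Definition 5.** A belief process is *rich* if the following hold for every history $h$.

1. For every consistent $\phi$ there is a sequence $g$ of reports of $\phi$ with $\phi\in K(hg)$.
2. If $\psi\wedge\phi$ and $\psi\wedge\neg\phi$ are consistent, there are a debate $g$ on $\phi$ and a sequence $g'$ of reports of $\psi$ such that $K(hgg')$ contains $\psi$ but neither $\phi$ nor $\neg\phi$.

For example, (4) defines a rich process if consistent formulas have integer ranks, one source has weight 1, and the other sources have arbitrary topic-dependent weights in $\mathbb N$.

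**Proposition 4.** *Suppose that there are at least two atoms, and let $K$ be filtered, order independent and rich. Then there are a totally ordered abelian group $G$, a $G$-valued ranking function $\kappa$ that is finite on consistent formulas, and weights $w(h,s,\phi)\ge0$ in $G$ such that*

1. *(4) holds when a report $(s,\phi)$ received after $h$ is given weight $w(h,s,\phi)$;*
2. *$w(h,s,\phi)$ depends on $h$ only through its reports of formulas equivalent to $\phi$ or to $\neg\phi$.*

Thus reports on one question may be treated as correlated, but evidence on different questions is added.

## 3 Iterated choice structures

Let $\Omega$ be a finite non-empty set of states. A report is now a pair $(s,E)$ with $E\subseteq\Omega$, and a *record* is a finite multiset of reports. Records are denoted by $x,y,u$ and are added as multisets. Using records instead of sequences builds in order independence.

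**Definition 6.** An *iterated choice structure* (ICS) assigns a non-empty set $f(x)\subseteq\Omega$ to every record $x$ so that, writing $A=f(x)$ and $A_E=f(x+(s,E))$, for all $x,s,E$:

- (G1) if $A\cap E\neq\varnothing$, then $A_E\cap E=A\cap E$;
- (G2) if $A_E\not\subseteq E$, then $A_E\setminus E=A\setminus E$.

It is *regular* if, in addition, for all $F\subseteq\Omega$:

- (G3) if $A_E\cap F\ne\varnothing$, then $A_F\cap F\ne\varnothing$;
- (G4) if $A_E\subseteq E$ and $A_E\cap F\ne\varnothing$, then $A_F\subseteq F$.

A state is *live* if it belongs to some $f(x)$. The set of live states is $\Omega^*$.

Here $f(x)$ is the set of states that the agent considers possible. Conditions (G1) and (G2) restate Bonanno's conditions on generalized choice structures without labeling the events. Lemma 1 in the Appendix links these structures to belief processes.

**Proposition 5.** *In a regular ICS with at least three live states there are $\kappa:\Omega^*\to\mathbb R$ and $\lambda:S\to[0,\infty)$, with $\lambda\neq0$, such that for every record $x$ each state in $f(x)$ minimizes, over $a\in\Omega^*$,*

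$$
\kappa(a)+\sum_{(s,E)\in x:\ a\notin E}\lambda(s).\tag{5}
$$

Sums and products over a record are taken with multiplicity. Let $p(a)$ be proportional to $e^{-\kappa(a)}$ and let $r_s=e^{\lambda(s)}/(1+e^{\lambda(s)})$. Minimizing (5) is the same as maximizing

$$
p(a)\prod_{(s,E)\in x:\ a\in E}r_s\prod_{(s,E)\in x:\ a\notin E}(1-r_s).
$$

Up to normalization, this is the posterior probability of $a$ when the prior is $p$ and source $s$ answers each yes-or-no question correctly with probability $r_s$, independently across reports.

Three examples, each with one source, show the role of the assumptions. In each of them $f(x)$ consists of the most plausible states of an order that depends on $x$. The conditions of Definition 6 are verified in Section A.6.

**Example 1 (three live states are needed).** Let $\Omega=\{a,b\}$. After $i$ reports of $\{a\}$ and $j$ reports of $\{b\}$, compare $a$ with $b$ as $i^2$ compares with $j$. The structure is regular. For $j=2i$ and large $i$ it selects $a$, whereas (5) selects $b$.

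**Example 2 (ties need a further postulate).** Order three states $a,b,c$ by (5), with initial ranks $0,0,\tfrac12$ and weight 1. When $a$ and $b$ tie, some number $k$ of reports favor $a$ over $b$, and equally many favor $b$ over $a$. Prefer $a$ if $k$ is even and $b$ if $k$ is odd. The structure is regular. After $k$ reports each of $\{a\}$ and $\{b\}$, the choice alternates with $k$, which no exact representation with a fixed weight permits.

**Example 3 (Definition 5(2) cannot be dropped).** By [15], there is a linear order on the subsets of $\{1,\dots,5\}$ that has $\varnothing$ at the bottom, is invariant under adding a disjoint set to both sides, and has no additive representation in $\mathbb R$. By the theorem of the alternative it has none in any ordered abelian group.

Let $\Omega$ be the set of truth assignments to $p_1,\dots,p_5$. Call the $k$-th report of an event $E$ a *token*. The first reports of $p_1,\dots,p_5$ are *minor* tokens, and the other tokens receive distinct powers of 2 as weights. Order states by the total weight of the non-minor tokens received that are true in them. Break ties by applying the order of [15] to the minor tokens received that are true in them.

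This yields a filtered, order independent process satisfying Definition 5(1). All states tie initially, and after the five minor tokens they are ordered as in [15]. Hence the conclusion of Proposition 4 fails.

## Appendix: Proofs

For $X\in\mathbb N^S$, let $X\cdot E$ be the record containing $X(s)$ copies of $(s,E)$ for each $s$. Let $|y|\in\mathbb N^S$ count the reports of each source in $y$. We write $a$ for $\{a\}$, $\bar a$ for $\Omega\setminus\{a\}$, and $\lambda(X)$ for $\sum_sX(s)\lambda(s)$.

### A.1 Preliminary lemmas

Let $\Phi_n$ be the set of formulas in the first $n$ atoms (all atoms, if there are fewer), and let $\Omega_n$ be the set of truth assignments to them. Identify a state with the corresponding conjunction of literals, and a formula of $\Phi_n$ with its truth set.

Let $K$ be filtered and order independent. Any report can be moved to the end of a history, where by (1) its formula can be replaced by an equivalent one. So for histories in $\Phi_n$, the set $K(h)$ depends only on the corresponding record $x$. Put $f_n(x)=\{a\in\Omega_n:\neg a\notin K(h)\}$. For $\phi\in\Phi_n$, we have $\phi\in K(h)$ if and only if $f_n(x)\subseteq\phi$.

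**Lemma 1.** *$f_n$ is an ICS, and it is regular if $K$ is.*

*Proof.* Fix $x,s,E$, and let $A^*$ be the set of states consistent with $B^*(E)$. Then $A^*\subseteq E$. Moreover $A^*\ne\varnothing$ if $E\ne\varnothing$, and $A^*=A\cap E$ if $A$ meets $E$. By (1), $A_E$ equals $A^*$, $A\cup A^*$ or $A$ according as $E$ is credible, allowable or rejected. This gives (G1) and (G2).

In the regular case, $E$ is credible exactly when $A_E\subseteq E$ and rejected exactly when $A_E\cap E=\varnothing$. So (R1) gives (G4). For (G3), suppose that $A_E$ meets $F$. Either $A$ meets $F$, and then $F$ is credible, or $E$ is not rejected and $A^*$ meets $F$, and then (R2) applies. ∎

**Lemma 2.** *In every ICS:*

- *(a) if $f(x)$ meets $E$, then $f(x+X\cdot E)\cap E=f(x)\cap E$;*
- *(b) $f(x+X\cdot E)\subseteq f(x)\cup E$;*
- *(c) if $f(x)\subseteq E$, then $f(x+X\cdot E)=f(x)$.*

*In every regular ICS:*

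- *(d) if $f(x)$ meets $E$, then $f(x+(s,E))=f(x)\cap E$;*
- *(e) if $f(x+y)$ meets $F$, then $f(x+|y|\cdot F)$ meets $F$;*
- *(f) if $f(x+y)\subseteq F$, then $f(x+|y|\cdot F)\subseteq F$.*

*Proof.* Iterating (G1) and (G2) gives (a) and (b), which imply (c). By (c), $f(x+(s,\Omega))=f(x)$, so (G4) and (G1) give (d).

For (e) and (f), replace the reports of $y$ one at a time. It thus suffices to treat $y=(s,E)$. Then (e) is (G3). For (f), use (G4) if $f(x+y)\subseteq E$. Otherwise, by (G2), some state of $f(x+y)$ lies in $f(x)$. Then $f(x)$ meets $F$ and (d) applies. ∎

Call an ICS *open* if, for every $x$ and every $E$ that meets $\Omega^*$, there is an $X$ with $f(x+X\cdot E)\subseteq E$. By (c), every larger $X$ then works too.

**Lemma 3.** *A regular ICS with at least three live states is open.*

*Proof.* Letters refer to Lemma 2. If $a\in f(x+y)$, then (e) and (d) give an $X$ with $f(x+X\cdot a)=\{a\}$. By (f), $f(x+X\cdot E)\subseteq E$ for every $E\ni a$. Taking $x$ empty and using (c), we obtain a single $Z$ with

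$$
f(Z\cdot a)=\{a\}\quad\text{for all }a\in\Omega^*.\tag{6}
$$

Say that $u$ *blocks* $a$ if $a\notin f(u+y)$ for all $y$. By (e), it is enough to check records $y=X\cdot a$. We must show that no live state is blocked.

Suppose that $u$ blocks a live state $a$. Let $c$ be any other live state, and let $b$ be a third one. We show that $c$ can be blocked too.

For every $X$ we have $f(u+X\cdot a)\subseteq\bar a$. By (f), $|u|\cdot\bar a$ also blocks $a$. By (6) and (c), $f(Z\cdot b+|u|\cdot\bar a)=\{b\}$. Since $a$ is blocked, (b) gives

$$
f(Z\cdot b+|u|\cdot\bar a+X\cdot a)=\{b\}\quad\text{for all }X.
$$

Put $Y=Z+|u|$. By (f), $f(Y\cdot b+X\cdot a)=\{b\}$ for all $X$. Thus $Y\cdot b$ blocks $a$.

Next, $f(Z\cdot a+X\cdot\{a,c\})=\{a\}$ by (6) and (c). Hence $f(Z\cdot\bar c+X\cdot\{a,c\})\subseteq\bar c$ by (f). Put $u'=Y\cdot b+Z\cdot\bar c$. The set $f(u'+X\cdot\{a,c\})$ omits $c$ by (b), and it omits $a$ because $Y\cdot b$ blocks $a$. By the contrapositive of (e), $c\notin f(u'+X\cdot c)$. As $X$ is arbitrary, $u'$ blocks $c$.

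So every live state is blocked by some record. The sum of these records blocks all live states, contradicting the non-emptiness of $f$. ∎

**Lemma 4.** *In an open ICS there are total pre-orders $\succsim_x$ on $\Omega^*$ with the following properties.*

- *(i) If $f(x+X\cdot E)\subseteq E$, then this set consists of the $\succsim_x$-maximal live states of $E$. In particular, $f(x)$ is the set of $\succsim_x$-maximal states.*
- *(ii) If $E$ contains both or neither of $a$ and $b$, adding $(s,E)$ does not change their comparison.*
- *(iii) If $a\in E$, $b\notin E$ and $a\succsim_xb$, then $a\succsim_{x+(s,E)}b$. If the ICS is regular, the latter comparison is strict.*
- *(iv) If the ICS is regular, the comparison of $a$ and $b$ at $x+(s,E)$ depends on $E$ only through $E\cap\{a,b\}$.*

*Proof.* For $E$ meeting $\Omega^*$, put $m_x(E)=f(x+X\cdot E)$, where $X$ is such that this set lies in $E$. Two choices $X,X'$ give the same set as $X+X'$, by Lemma 2(c).

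Suppose that $F\subseteq E$ meets $m_x(E)$. Take $X,Y$ large and let $T=f(x+X\cdot E+Y\cdot F)$. Adding the reports of $F$ first gives $T=m_x(F)$, by Lemma 2(c). Adding those of $E$ first gives $T\cap F=m_x(E)\cap F$, by Lemma 2(a). Hence

$$
m_x(F)=m_x(E)\cap F.
$$

In particular $m_x(E)=m_x(E\cap\Omega^*)$. A choice function on all non-empty subsets of a finite set that has the displayed property maximizes a total pre-order [2]. This proves (i).

Let $D=\{a,b\}$ and fix $s,E,F$. For large $X$, the values $A,A_E,A_F$ at the record $x+X\cdot D$ are $m_x(D)$, $m_{x+(s,E)}(D)$ and $m_{x+(s,F)}(D)$. If $D\subseteq E$, then $A_E=A$ by Lemma 2(c). If $D\cap E=\varnothing$, then $A_E=A$ by (G2). This proves (ii).

Part (iii) follows from (G1), and its strict form from Lemma 2(d).

For (iv), by (ii) and symmetry we may assume that $E\cap D=F\cap D=\{a\}$. By (G3), $a\in A_E$ if and only if $a\in A_F$. By (G4), $A_E=\{a\}$ if and only if $A_F=\{a\}$. So $A_E=A_F$. ∎

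Properties (ii) and (iii) are conditions of the kind postulated by Darwiche and Pearl [6]. Here they follow from order independence.

### A.2 Proof of Proposition 5

Lemmas 3 and 4 apply. All states below are live. For $a\ne b$, let $x_{ab}\in\mathbb N^S$ count the reports in $x$ whose event contains $a$ but not $b$. Define

$$
P_{ab}=\{(X,Y):a\succsim_{X\cdot a+Y\cdot b}b\}.
$$

By Lemma 4(ii) and (iv), $a\succsim_xb$ if and only if $(x_{ab},x_{ba})\in P_{ab}$. Lemma 4(iii), applied to both states, gives *monotonicity*: starting from a pair in $P_{ab}$, any increase of $X$ or decrease of $Y$ makes $a$ strictly more plausible than $b$.

**Step 1: composition.** For distinct $a,b,c$,

$$
P_{ab}+P_{bc}\subseteq P_{ac}.\tag{7}
$$

To see this, let $(X,Y)\in P_{ab}$ and $(X',Y')\in P_{bc}$, and put

$$
x=X\cdot a+Y\cdot\{b,c\}+X'\cdot\{a,b\}+Y'\cdot c.
$$

Then $(x_{ab},x_{ba})=(X,Y)$ and $(x_{bc},x_{cb})=(X',Y')$, so $a\succsim_xb\succsim_xc$. Since $(x_{ac},x_{ca})=(X+X',Y+Y')$, we obtain (7).

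With $Z$ as in (6), the pair $(Z,0)$ belongs to every $P_{ab}$. Hence $P_{ab}+(Z,0)$ is contained in $P_{ab}$, $P_{ac}$ and $P_{cb}$ for every third state $c$. Any ordered pair of distinct states can be turned into any other by at most three such replacements. The longest case is $(a,b),(a,c),(b,c),(b,a)$. Therefore

$$
P_{ab}+(3Z,0)\subseteq P_{cd}\quad\text{for all }a\ne b,\ c\ne d.\tag{8}
$$

**Step 2: the weights.** Let $P$ be the union of the sets $P_{ab}$, and let

$$
M=\{X+3Z-Y:(X,Y)\in P\}\subseteq\mathbb Z^S.
$$

By (8) and (7), $P+P+(3Z,0)\subseteq P$. So $M$ is closed under addition.

No element of $M$ has all coordinates negative. Indeed, suppose that $(X,Y)\in P_{ab}$ and $X+3Z<Y$ in every coordinate. By (8), $(X+3Z,Y)\in P_{ba}$. Increase the first component to $Y$ and decrease the second to $X$. By monotonicity, $b$ is strictly more plausible than $a$ at $Y\cdot b+X\cdot a$. This contradicts $(X,Y)\in P_{ab}$.

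It follows that the convex hull of $M$ misses the open negative orthant. Otherwise a rational convex combination of elements of $M$ would lie in that orthant, and a positive multiple of it would belong to $M$.

By the separating hyperplane theorem there is a non-zero linear functional $\lambda$ whose infimum on $M$ is at least its supremum on the negative orthant. That supremum is therefore finite. So $\lambda$ has non-negative coefficients and the supremum is $0$. Thus $\lambda\ge0$ on $M$.

**Step 3: the prior.** Put $t_{aa}=0$ and, for $a\ne b$,

$$
t_{ab}=\inf\{\lambda(X)-\lambda(Y):(X,Y)\in P_{ab}\}.
$$

This number lies between $-3\lambda(Z)$ and $\lambda(Z)$. For distinct $a,b,c$, (7) gives

$$
t_{ac}\le t_{ab}+t_{bc}\le t_{ab}+t_{ba}+t_{ac}.
$$

Hence $t_{ab}+t_{ba}\ge0$, and the triangle inequality holds for all triples. Fix a state $o$ and put $\kappa(a)=t_{ao}$. If $a\in f(x)$ and $b\ne a$, then $a\succsim_xb$, so

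$$
\kappa(a)-\kappa(b)\le t_{ab}\le\lambda(x_{ab})-\lambda(x_{ba}).
$$

This says that (5) is no larger at $a$ than at $b$. ∎

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For all large $n$, the structure $f_n$ has at least three live states. Apply Proposition 5 to obtain $\kappa^n$ and $\lambda^n$, normalized so that $\min\kappa^n=0$ and $\sum_s\lambda^n(s)=1$. Give the other states rank $\infty$, and extend $\kappa^n$ to $\Phi_n$ by taking minima. On states, $\kappa^n_h$ differs from (5) by a constant. Hence, for $h$ and $\phi$ in $\Phi_n$,

$$
\neg\phi\notin K(h)\quad\Longrightarrow\quad\kappa^n_h(\phi)=0.\tag{9}
$$

Since $\Phi$ is countable, there is a subsequence along which $\lambda^n$ converges and every $\kappa^n(\phi)$ converges in $[0,\infty]$. The limits are a non-zero $\lambda$ and a ranking function $\kappa$. Formula (2) is continuous, so (9) passes to the limit and gives (3).

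If $\phi$ is not live, then $\kappa^n(\phi)=\infty$ for all large $n$. If $\neg\phi\notin K(h)$, then by (9) $\kappa^n(\phi)$ is eventually at most the length of $h$, because a shift lowers a rank by at most its weight. So $\kappa$ is finite exactly on the live formulas.

If $\kappa_h(\phi)<\lambda(s)$, then $\neg\phi$ has positive rank after the report $(s,\phi)$. So $\phi$ is believed and the report is credible. If $\kappa_h(\phi)>\lambda(s)$, then $\phi$ still has positive rank after the report, so the report is rejected. This proves the three numbered claims.

For uniqueness, let $\phi$ and $\neg\phi$ be live. The debate $X\cdot\phi+Y\cdot\neg\phi$ changes the difference $\kappa(\neg\phi)-\kappa(\phi)$ by $\lambda(X-Y)$. By (3) and consistency, two representations cannot give the resulting difference opposite signs.

If $\lambda$ and $\lambda'$ are not proportional, some $z\in\mathbb Z^S$ satisfies $\lambda(z)>0>\lambda'(z)$, and a large multiple of $z$ produces opposite signs. If $\lambda=\lambda'$ and $\lambda(\mathbb Z^S)$ is dense, opposite signs can be produced unless the initial differences agree. That difference determines $\kappa(\phi)$, since one of $\kappa(\phi),\kappa(\neg\phi)$ is zero. If $\phi$ or $\neg\phi$ is not live, $\kappa(\phi)$ is $\infty$ or $0$ respectively. ∎

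*Proof of Proposition 2.* Part 1 follows from Proposition 1: when a source of positive weight repeats a live formula, the rank of its negation tends to infinity. In particular, a state of $\Omega_n$ is live in $f_n$ exactly when it is live as a formula.

For part 2, if $\phi$ is live let $B_h^*(\phi)=K(hg)$, where $g$ is a sequence of reports of $\phi$ with $\phi\in K(hg)$. Otherwise let $B_h^*(\phi)=[\{\phi\}]$. Take $n$ large, let $x$ be the record of $h$, and extend $\succsim_x$ by placing the non-live states in one bottom level. By Lemma 4(i), the states consistent with $B^*_h(\phi)$ are the maximal states of $\phi$. As this holds for all large $n$, $B_h^*$ is well defined and is a supplemented AGM function.

If $(s,E)$ is not rejected, a second copy of it leads to the set $A_E\cap E$, by Lemma 2(d). Hence $A_E\cap E=m_x(E)$. So $A_E=m_x(E)$ in the credible case and $A_E=A\cup m_x(E)$ in the allowable case. This is (1).

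For part 3, let $E$ and $F$ be allowable from $s$. Choose $a\in m_x(E)$, $b\in m_x(F)$ and $c\in f(x)$. Then $c\notin E\cup F$. We have $a\sim c$ at $x+(s,E)$ and $b\sim c$ at $x+(s,F)$. By Lemma 4(iv), both ties hold at $x+(s,E\cup F)$. By Lemma 4(ii), $a\sim_xb$, so both states belong to $m_x(E\cup F)$.

For part 4, let $\phi$ and $\neg\phi$ be live and let $\lambda(s)>0$. After $k$ reports $(s,\neg\phi)$, consider the least number of reports $(s,\phi)$ that produces belief in $\phi$. By (3), this number is finite and tends to infinity with $k$. ∎

### A.4 Proof of Proposition 3

**(B) implies (A).** Shifts with fixed weights commute, so $K$ is order independent. Fix $h$ and a weight $w>0$. Put

$$
B^*(\phi)=\{\psi:\kappa_h(\phi\wedge\neg\psi)>\kappa_h(\phi)\}
$$

if $\kappa_h(\phi)<\infty$, and $B^*(\phi)=[\{\phi\}]$ otherwise. This is a basic AGM function based on $K(h)$. By (2), the beliefs after a shift by $\phi$ are $B^*(\phi)$, $K(h)\cap B^*(\phi)$ or $K(h)$ according as $\kappa_h(\phi)$ is less than, equal to or greater than $w$. Since $\neg\psi\notin B^*(\phi)$ implies $\kappa_h(\psi)\le\kappa_h(\phi)$, the revision is regular.

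If $\phi$ and $\neg\phi$ are live, the attitude to $\phi$ is given by the sign of $\kappa_h(\neg\phi)-\kappa_h(\phi)$. A debate that supports $\phi$ adds a fixed positive amount to the first coordinate of this difference, so repeating it produces belief. If $\neg\phi$ is not live, $\phi$ is always believed. If $\phi$ is not live, no debate supports it. So $K$ is Archimedean.

**(A) implies (B).** Take $\kappa$ and $\lambda$ from Proposition 1. We first note that if $\phi$ and $\neg\phi$ are live, no debate $g=X\cdot\phi+Y\cdot\neg\phi$ with $\lambda(X)=\lambda(Y)$ supports $\phi$. Indeed, choose $h$ with $\kappa_h(\phi)>0$. Then $\kappa_{hg^k}=\kappa_h$, so $\neg\phi\in K(hg^k)$ for all $k$. Applied to single reports, this shows that every weight is positive.

Fix a large $n$ and distinct live states $a,b$. If $\lambda(X)=\lambda(Y)$, adding $X\cdot a+Y\cdot\bar a$ never changes the comparison of $a$ and $b$. Otherwise, after enough reports of $\{a,b\}$, this debate would change the attitude to $a$, and so would support $a$ or $\bar a$.

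Now suppose that $\lambda(X)-\lambda(Y)=\lambda(X')-\lambda(Y')$. In the identity

$$
(X,Y)+(X'+Y,\ X+Y')=(X',Y')+(X+Y,\ X+Y),
$$

each added pair has components of equal weight. So $(X,Y)$ and $(X',Y')$ yield the same comparison. Thus the comparison of $a$ and $b$ at $x$ depends only on $\kappa_x(a)-\kappa_x(b)$. If this difference is non-zero, the state of lower rank is strictly more plausible, by (3) applied after enough reports of $\{a,b\}$.

Partition the live states according to the class of $\kappa(a)$ modulo $\lambda(\mathbb Z^S)$. For each class $C$, choose integer vectors $X_a$ such that $\kappa(a)-\lambda(X_a)$ is constant on $C$. Adding a common vector makes them all non-negative. At the record $\sum_{a\in C}X_a\cdot a$, all states of $C$ have equal rank. Let $\tau_n:C\to\mathbb R$ represent their plausibility order at that record, with lower values more plausible.

States of equal rank at any record lie in one class and are compared according to $\tau_n$. Hence $f_n(x)$ is exactly the set of lexicographic minimizers of $(\kappa_x(a),\tau_n(a))$.

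For live $\phi\in\Phi_n$, let $\tau_n(\phi)$ be the least $\tau_n(a)$ among the states $a\in\phi$ with $\kappa(a)=\kappa(\phi)$. Pass to a subsequence along which the comparison of $\tau_n(\phi)$ with $\tau_n(\psi)$ is eventually constant for each pair of live formulas. The limit is a total pre-order on a countable set, so it is represented by a real function $\tau$ with $\tau(\top)=0$.

Give live formulas the rank $(\kappa(\phi),\tau(\phi))$ and the others the rank $\infty$. Each instance of the ranking axioms or of (4) uses $\tau$ only through finitely many comparisons, and holds with $\tau_n-\tau_n(\top)$ for all large $n$. It therefore holds with $\tau$. ∎

### A.5 Proof of Proposition 4

The argument is in the tradition of additive conjoint measurement [7, 16]. The group is obtained from a classical fact about commuting transitive families of permutations.

Fix $n\ge2$ and write $\Omega=\Omega_n$. There are at least four states, all are live, and $f_n$ is open. So Lemma 4 applies.

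A *question* is a partition of $\Omega$ into two non-empty sides. It *separates* two states if they lie on different sides. It is *large* if both sides have at least two elements, in which case we also call its sides large. Let $x^E$ be the part of the record $x$ that reports $E$ or its complement. We use two facts.

- **Independence.** The comparison of $a$ and $b$ depends only on the debates on questions that separate them. This is Lemma 4(ii).
- **Solvability.** Given $x$ and a question that separates $a$ and $b$, some debate $q$ on it gives $a\sim_{x+q}b$. This is Definition 5(2) with $\psi=\{a,b\}$.

**Step 1: a common scale.** Let $U_a$ be the set of debates on $\{a\}$, regarded as records. In the disjoint union of these sets, call $a$ the *color* of the elements of $U_a$. Fix a record $y$ on large questions. For $u\in U_a$ and $v\in U_b$ with $a\ne b$, write $u\succeq v$ if $a\succsim_{y+u+v}b$.

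By independence, $\succeq$ is transitive on triples of three different colors. By solvability, every element is tied with some element of each other color.

We claim that a chain $u_0\succeq u_1\succeq\dots\succeq u_k$ whose ends have different colors satisfies $u_0\succeq u_k$. Use induction on $k$, the case $k=1$ being trivial. If three consecutive terms have distinct colors, delete the middle one. Otherwise two colors alternate and $k\ge3$. Choose $v$ of a third color tied with $u_1$. Transitivity on triples gives, in turn,

$$
u_0\succeq v,\qquad v\succeq u_2,\qquad v\succeq u_3,\qquad u_0\succeq u_3.
$$

So the chain can again be shortened, which proves the claim.

The transitive closure of $\succeq$ is therefore a total pre-order that preserves all comparisons between different colors. Each of its indifference classes meets every $U_a$.

Its restriction to $U_a$ is determined by the comparisons with any one $U_b$, $b\ne a$. This restriction does not depend on $y$: when a report on a large question is added, choose $b$ on the same side as $a$. Let $L_a$ be the resulting linearly ordered quotient of $U_a$, and write $\langle u\rangle$ for the class of $u$.

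Ties define order isomorphisms $\theta^y_{ab}:L_a\to L_b$ that satisfy

$$
\theta^y_{bc}\,\theta^y_{ab}=\theta^y_{ac}.\tag{10}
$$

Use the isomorphisms for the empty record to identify all the $L_a$ with one set $L$. Then $\theta^y_{ab}$ depends only on the debates in $y$ that separate $a$ and $b$, and it is the identity if there are none.

**Step 2: the group.** Let $E$ be large and let $q$ be a debate on $E$. By (10), the map $\alpha^E_q=\theta^q_{ab}$ is the same for all $a\in E$ and $b\notin E$. Let $\mathcal A_E$ be the set of these maps as $q$ varies. By solvability it is *transitive*: any point of $L$ is sent to any other by some member.

Say that $E$ and $F$ *cross* if there are states $a\in E\cap F$, $b\in E\setminus F$, $c\in F\setminus E$ and $d\notin E\cup F$. For debates $q$ on $E$ and $r$ on $F$, compute $\theta_{ad}^{q+r}$ through $b$ and through $c$. This gives

$$
\alpha^F_r\alpha^E_q=\alpha^E_q\alpha^F_r.
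$$

Write $\mathcal Z(\mathcal A)$ for the group of permutations of $L$ that commute with all members of $\mathcal A$. If $\mathcal A$ is transitive, two members of $\mathcal Z(\mathcal A)$ that agree at one point are equal. So a transitive subset of $\mathcal Z(\mathcal A)$ is all of it. Hence $\mathcal A_E=\mathcal Z(\mathcal A_F)$ whenever $E$ and $F$ cross.

Given a large $E$, choose $a\in E$ and distinct $b,b'\notin E$. The sets $E$, $F=\{a,b\}$ and $F'=\{a,b'\}$ cross pairwise. Therefore

$$
\mathcal A_E=\mathcal Z(\mathcal A_{F'})=\mathcal A_F,\qquad\text{and so}\qquad\mathcal A_E=\mathcal Z(\mathcal A_F)=\mathcal Z(\mathcal A_E).
$$

Thus $\mathcal A_E$ is an abelian group acting simply transitively on $L$, and crossing sets have the same group.

Every large set crosses a two-element set, and two-element sets with exactly one common element cross. So all the $\mathcal A_E$ are one group $G$. Choose an origin in $L$ and identify $L$ with $G$. Since $G$ acts by order isomorphisms, it becomes a totally ordered abelian group.

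**Step 3: additivity.** We claim that $\theta^y_{ab}$ is translation by $\sum\alpha^E_{y^E}$, where the sum runs over the large $E$ with $a\in E$ and $b\notin E$.

Delete the debates that do not separate $a$ and $b$, and use induction on the number of non-empty debates that remain. For at most one, the claim holds by definition. Otherwise let $E\ne F$ be the sides containing $a$ of two of them, and choose $c$ in their symmetric difference. Each remaining question separates exactly one of the pairs $(a,c)$ and $(c,b)$, and $E$ and $F$ separate different pairs. The induction hypothesis applies to both pairs, and (10) gives the claim.

**Step 4: ranks and weights.** For large $E$ put $W(x,E)=\alpha^E_{x^E}$. With $0_a$ the empty debate in $U_a$, put

$$
W(x,a)=-W(x,\bar a)=\langle x^{\{a\}}\rangle-\langle0_a\rangle,\qquad\kappa(a)=-\langle0_a\rangle.
$$

Then $W(x,E)$ depends only on $x^E$, vanishes when $x^E$ is empty, and changes sign when $E$ is replaced by its complement. By Steps 1 and 3,

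$$
a\succsim_xb\quad\Longleftrightarrow\quad\kappa(b)-\kappa(a)+\sum_{E:\ a\in E,\ b\notin E}W(x,E)\ \ge\ 0.\tag{11}
$$

Define $w(x,s,E)=W(x+(s,E),E)-W(x,E)$, and give reports of $\varnothing$ and $\Omega$ weight zero.

These weights are non-negative. To see this, choose $a\in E$ and $b\notin E$. At least one of the questions $\{a,\bar a\}$ and $\{b,\bar b\}$ differs from that of $E$. Add a debate on it that ties $a$ with $b$, which does not change the weight. If the weight were negative, by (11) the report $(s,E)$ would make $b$ strictly more plausible than $a$. This contradicts Lemma 4(iii).

Subtract a constant so that $\min\kappa=0$, and extend $\kappa$ to $\Phi_n$ by taking minima. By telescoping, the expression in (11) equals $\kappa_h(b)-\kappa_h(a)$ for every history $h$ with record $x$. So (4) holds within $\Phi_n$. This settles finite languages.

For an infinite language, take the ultraproduct of the groups, ranks and weights obtained for $n\ge2$, over a non-principal ultrafilter. It is a totally ordered abelian group. Every required equation or inequality involves finitely many formulas and holds for all large $n$, so it holds in the ultraproduct. ∎

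### A.6 Verification of the examples

By construction, the orders in all three examples satisfy Lemma 4(ii) and the strict form of (iii). Those in Examples 1 and 2 also satisfy (iv). We check that these properties imply the conditions of Definition 6.

If $A$ meets $E$, then $A_E=A\cap E$. Otherwise $A_E\setminus E$ is empty or equal to $A$, because the order outside $E$ is unchanged. This gives (G1) and (G2). It also gives (1) in Example 3, with $B^*$ determined by the current order.

Now assume (iv), and let $a\in A_E\cap F$. If $A$ meets $F$, the conclusions of (G3) and (G4) hold. Otherwise $a\notin A$, so $a\in E$ and $A\cap E=\varnothing$. Choose $b\in A$. Both $E$ and $F$ contain $a$ and omit $b$. By (iv), $a$ is at least as plausible as $b$ after $(s,F)$, and strictly more plausible if $A_E\subseteq E$. Since $b$ is maximal outside $F$, (G3) and (G4) follow.

In Example 3, enough reports of $E$ include a token that outweighs all other evidence received, so Definition 5(1) holds. The comparison of $a$ with $b$ is revealed by reports of $\{a,b\}$, which do not change their rank difference. A representation as in Proposition 4 would thus have equal initial ranks and would represent the order of [15] additively. ∎
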